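\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cl}{cl}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\allowdisplaybreaks

\title{\LARGE \bf Federated Learning with Probabilistically Activated Agents:\\ Near-Optimal Rates for Every Degree of Non-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Federated Learning (FL) with $N$ agents, where agent $n$ is active in each round with its own probability $p_n$ and every local cost has curvature in $[-\ell,L]$. The value $\ell=L$ covers all smooth costs, and $\ell=0$ gives convex ones. We propose a two-layer algorithm that runs an accelerated variance reduced solver inside a recursive gradient estimator. After $K$ rounds its expected squared gradient norm is $O(\Gamma/K+1/K^2)$, with no bound on the gradients or on data heterogeneity. Here $\Gamma$ is $\sqrt{\ell L}$ plus $L/N$ times the Euclidean norm of the $N\ell/L$ largest of the numbers $1/p_n$, so the degree of non-convexity decides how many rarely active agents affect the rate. For equal probabilities the bound improves on the best earlier ones we know by a factor that reaches $N^{1/4}$. We also prove a lower bound for all randomized first-order algorithms with any number of local steps. It matches the leading term of our round complexity up to a constant when the probabilities are comparable or the costs are convex, and up to $O(\sqrt{\log N})$ in all cases.
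\end{abstract}

\section{Introduction}
In Federated Learning (FL), a server trains a model on data that stay with a population of devices, called agents~\cite{fedavg}. Training proceeds in rounds of communication, and the number of rounds is usually the main cost. An agent can take part in a round only if its battery and its connection allow it, so some agents are heard much less often than others.

Perazzone et al.~\cite{perazzone} model this by activating agent $n$ in round $k$ with a known probability $p_n^k$. In the same model, Rostami and Kia~\cite{rostami} let each active agent run the Stochastic Variance Reduced Gradient (SVRG) method~\cite{svrg} on its own data. Their main theorem covers convex and non-convex $L$-smooth costs. If the local search directions have second moment at most $G^2$, it bounds the average expected squared gradient norm over $K$ rounds by
\begin{equation}\label{eq:source}
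\frac{2\Delta}{\delta KSM}+\delta^2L^2(M-1)^2G^2+\delta LSMG^2P,
\qquad P=\frac1{KN}\sum_{k,n}\frac1{p_n^k}\ge1 .
\end{equation}
Here $\Delta$ is the initial optimality gap, $\delta$ is the step size, and each agent runs $S$ epochs of $M$ steps. By the inequality of arithmetic and geometric means, \eqref{eq:source} is at least $\sqrt{8L\Delta G^2P/K}$ for every $\delta$. The $O(1/K)$ statement in~\cite{rostami} assumes strong convexity in addition.

Faster rates come from also reducing the variance caused by agent selection~\cite{scaffold,focus}. Suppose that all probabilities equal $p$, put $\chi=1+1/(p\sqrt N)$, and ask for $\EX\|\nabla f\|^2\le\eps^2$. For general smooth costs, DASHA-PP~\cite{dashapp} needs $O(\chi L\Delta/\eps^2)$ rounds after initialization; see also~\cite{zerosarah}. For $\mu$-strongly convex costs, random activation acts as an unbiased compressor, and the analysis of ADIANA~\cite{adiana} in~\cite{he} gives $\tilde O(1/p+\chi\sqrt{L/\mu})$ rounds.

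Between these cases lie the costs with curvature in $[-\ell,L]$, such as a convex loss with a small non-convex regularizer. For them one can place an accelerated solver inside the proximal point method~\cite{carmonacc,lanyang}. With ADIANA as the solver, this takes $\tilde O((\ell/p+\chi\sqrt{\ell L})\Delta/\eps^2)$ rounds for small $\eps$. The term $\ell/p$ arises because every proximal step waits for the whole population. Alternatively, Condat and Richt\'arik~\cite{condat} show that the recursive estimator of PAGE tolerates longer steps when $\ell$ is small. That method uses full gradients and its step size is at most $1/L$, so its iteration bound is never below order $L\Delta/\eps^2$. Lower bounds for this class have been proved in the finite-sum model, which counts component gradients. The bound $\Omega(\min\{\sqrt{N\ell L},L\}\Delta/\eps^2)$ of~\cite{zhougu} holds for linear-span methods and stops growing at $\ell=L/N$. Peng et al.~\cite{peng} recently settled the endpoint $\ell=L$.

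In this paper we treat the whole range $0\le\ell\le L$ and arbitrary unequal probabilities. For equal probabilities and small $\eps$, our algorithm needs $O(\chi\sqrt{\ell L}\,\Delta/\eps^2)$ rounds when $\ell>0$. This removes the term $\ell/p$ and keeps the acceleration. For unequal probabilities, the leading term depends only on the $N\ell/L$ least active agents. Compared with~\eqref{eq:source}, we drop the bound $G$ and obtain the rate $O(1/K)$ for all smooth costs and $O(1/K^2)$ for convex ones. Our lower bound shows that the leading term is optimal within $O(\sqrt{\log N})$ for every vector of probabilities, however many local steps are allowed.

\emph{Organization}: Notation is fixed in Section~\ref{sec:prelim} and the model in Section~\ref{sec:problem}. The algorithm is described in Section~\ref{sec:alg}. The upper and lower bounds are stated in Section~\ref{sec:main} and evaluated on examples in Section~\ref{sec:ex}. Section~\ref{sec:concl} lists what remains open. Both theorems are proved in the Appendix.

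\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz. We put $\gap_\phi(x)=\phi(x)-\inf\phi$ and $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Three standard facts are used~\cite{nesterov}:
\begin{align}
\|\nabla\phi(x)\|^2&\le2L\gap_\phi(x) &&\text{if $\phi$ is $L$-smooth},\label{eq:f1}\\
\|\nabla\phi(x)-\nabla\phi(y)\|^2&\le2LD_\phi(x,y) &&\text{if $\phi$ is convex and $L$-smooth},\label{eq:f2}\\
\tfrac\mu2\|x-x^\star\|^2&\le\gap_\phi(x) &&\text{if $\phi$ is $\mu$-strongly convex with minimizer $x^\star$}.\label{eq:f3}
\end{align}
For $a\in\real^N$ and real $r\ge0$, define
\begin{equation}\label{eq:topr}
\|a\|_{(r)}^2=\max\Big\{\sum\nolimits_nb_na_n^2:\ 0\le b_n\le1,\ \sum\nolimits_nb_n\le r\Big\}.
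\end{equation}
For an integer $r\le N$ this is the sum of the $r$ largest $a_n^2$, and it is linear in $r$ between integers. Scaling $b$ shows that $\|a\|_{(r)}^2/r$ is non-increasing in $r$.

\section{Problem statement}\label{sec:problem}
A server and $N$ agents seek an approximately stationary point of
\begin{equation}\label{eq:prob}
f(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\qquad\theta\in\real^d,
\end{equation}
where $f_n$ is the average loss over the data of agent $n$. They start from a point $\theta^0$ with $\gap_f(\theta^0)\le\Delta$.

\begin{assump}[Curvature of the local cost functions]\label{as:curv}
Each $f_n$ is $L$-smooth, and $f_n+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.
\end{assump}
Every $L$-smooth function satisfies this with $\ell=L$. Thus we require nothing of the costs beyond the smoothness assumed in~\cite{rostami}. In particular, the loss of a single sample need not be smooth.

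\begin{assump}[Activation of the agents]\label{as:act}
Let $\one_n^k\in\{0,1\}$ indicate that agent $n$ is active in round $k$. These variables are independent of each other and of the random choices of the algorithm. The probabilities $p_n^k=\PR(\one_n^k=1)$ are deterministic and known, and $p_n^k\ge p_n$, where $0<p_1\le\dots\le p_N$.
\end{assump}

In a round, the server sends a message to each active agent. The agent evaluates $f_n$ and $\nabla f_n$ at up to $Q$ adaptively chosen points and replies. Inactive agents do nothing. Before seeing the activations of the next round, the server decides whether to stop and output a point $\hat\theta$. An \emph{algorithm} is any randomized protocol of this form, with no restriction on messages, memory or query points.

Let $\mathcal T$ be the number of rounds until every agent has been active once when $p_n^k=p_n$, and let $\tau=\EX\mathcal T$. Then $1/p_1\le\tau\le1+(1+\ln N)/p_1$. With $1/p=(1/p_1,\dots,1/p_N)$, our bounds are expressed through
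\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=\sqrt{\lambda L}+\frac LN\,\|1/p\|_{(N\lambda/L)},\qquad 0\le\lambda\le L .
\end{equation}
The ratio $\Gamma(\lambda)/\sqrt\lambda$ is non-increasing, and
\begin{equation}\label{eq:chi}
\Gamma(\lambda)\le\chi\sqrt{\lambda L},\qquad\chi=1+\frac1{p_1\sqrt N},
\end{equation}
with equality if the $p_n$ are equal or $\lambda\le L/N$.

\section{Federated learning with nested variance reduction}\label{sec:alg}
Our method has two layers. The outer layer takes inexact proximal steps through \emph{anchors} $z_0,z_1,\dots$ and keeps an estimate of $\nabla f$ at the current anchor. The inner layer computes one such step.

The inner layer is Algorithm~\ref{alg:inner}. Given an anchor $z$, an estimate $g$ of $\nabla f(z)$ and a quadratic regularizer $R$, it works with
\begin{equation}\label{eq:Fn}
F_n(x)=f_n(x)+\langle g-\nabla f_n(z),x-z\rangle+R(x),\qquad F=\frac1N\sum\nolimits_nF_n .
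\end{equation}
This is the gradient correction of~\cite{dane,scaffold}. Its use here is that $\nabla F_n(z)=g+\nabla R(z)$ for all $n$. The server therefore starts with an exact table of local gradients without contacting anyone. The iteration is a variant of ADIANA~\cite{adiana,he}, which descends from the accelerated SVRG methods~\cite{nitanda,katyusha,loopless}. For a strong convexity modulus $\mu$, we run it for
\begin{equation}\label{eq:M}
M(\mu)=\lceil3\cdot10^4\,\Gamma(\mu)/\mu\rceil
\end{equation}
rounds. This can be far fewer than $1/p_1$, so a proximal step can end before most agents have been heard.

\begin{algorithm}[t]
\caption{$\textsc{Solve}(z,g,R,\mu)$}\label{alg:inner}
\begin{algorithmic}[1]
\State $M=M(\mu)$, $\alpha=24/M$, $\eta=\alpha^2/\mu$, $\beta=50L\eta/(Np_1)$, $q=p_1/4$
\State $x_0=u_0=w_0=z$, and $h_{n,0}=g+\nabla R(z)$ for all $n$
\For{$m\gets0,\dots,M-1$} \Comment{one round, with index $k$}
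\State $y_m=\alpha u_m+\beta w_m+(1-\alpha-\beta)x_m$
\State each active agent sends $\nabla F_n(y_m)$ and $\nabla F_n(w_m)$
\State $v_m=\frac1N\sum_n\big[h_{n,m}+\frac{\one_n^k}{p_n^k}(\nabla F_n(y_m)-h_{n,m})\big]$
\State $x_{m+1}=y_m-\eta v_m$, \quad $u_{m+1}=u_m-(\eta/\alpha)v_m$
\State $h_{n,m+1}=\nabla F_n(w_m)$ if $n$ is active, and $h_{n,m+1}=h_{n,m}$ otherwise
\State $w_{m+1}=x_m$ with probability $q$, and $w_{m+1}=w_m$ otherwise
\EndFor
\State \textbf{return} $\frac1M\sum_{m=0}^{M-1}x_m$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Nested variance reduction with non-uniform activation}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta^0$, $S$, and $\lambda>0$ with $\ell\le\lambda\le L$
\State $z_0=\theta^0$; wait until every agent has sent $g_n^0=\nabla f_n(z_0)$\label{ln:init}
\For{$s\gets0,\dots,S-1$}
\State $z_{s+1}=\textsc{Solve}\big(z_s,\frac1N\sum_ng_n^s,\lambda\|\cdot-z_s\|^2,\lambda\big)$\label{ln:solve}
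\State for the next $M(\lambda)$ rounds, active agents send $\nabla f_n(z_s)$ and $\nabla f_n(z_{s+1})$\label{ln:window}
\State $\pi_n^s=1-\prod_k(1-p_n^k)$, with the product over these rounds
\State if $n$ was heard in them, $g_n^{s+1}=\nabla f_n(z_s)+(\nabla f_n(z_{s+1})-\nabla f_n(z_s))/\pi_n^s$; else $g_n^{s+1}=g_n^s$\label{ln:track}
\EndFor
\State draw $\zeta_0$ uniformly from $z_0,\dots,z_{S-1}$; set $J=\lfloor\log_2(L/\lambda)\rfloor$ and $\lambda_i=2^i\lambda$
\For{$i\gets0,\dots,J-1$}
\State wait until every agent has sent $\nabla f_n(\zeta_i)$
\State $\zeta_{i+1}=\textsc{Solve}\big(\zeta_i,\nabla f(\zeta_i),\sum_{l=0}^i\lambda_l\|\cdot-\zeta_l\|^2,\lambda_i\big)$
\EndFor
\State \textbf{Output:} $\hat\theta=\zeta_J$
\end{algorithmic}
\end{algorithm}

The outer layer is Algorithm~\ref{alg:main}. Line~\ref{ln:track} is a recursive estimator with one memory per agent, in the style of~\cite{sarah,zerosarah,dashapp}. It is applied only between anchors, so it does not accumulate error along the accelerated inner trajectory. Between two anchors, smoothness limits the change in each local gradient, while the lower curvature bound limits the sum of the squared changes. The second kind of estimate is also central to~\cite{condat}. These two limits are the two constraints in~\eqref{eq:topr}. The final loop converts a small proximal gap into a small gradient by recursive regularization~\cite{allenzhusmall,foster}.

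An active agent computes at most three local gradients and sends two vectors per round. The method of~\cite{rostami} also computes at least one full local gradient per activation. Unlike that method, ours stores two vectors per agent.

\section{Convergence analysis}\label{sec:main}
Our main result is one bound for the whole range of Assumption~\ref{as:curv}.

\begin{thm}[Convergence bound for every degree of non-convexity]\label{thm:upper}
Let Assumptions~\ref{as:curv} and~\ref{as:act} hold, and let $0<\eps^2\le L\Delta$. Run Algorithm~\ref{alg:main} with $\lambda=\max\{\ell,\eps^2/\Delta\}$ and $S=\lceil900\lambda\Delta/\eps^2\rceil$. Then $\EX\|\nabla f(\hat\theta)\|^2\le\eps^2$, and the expected number of rounds is at most
\begin{equation}\label{eq:upper}
C\Big[\frac{\Gamma(\lambda)\Delta}{\eps^2}+\tau\log_2\frac{2L}\lambda\Big].
\end{equation}
Moreover, given a fixed budget of $K\ge C\tau\log_2^2(2\tau)$ rounds, the algorithm can be tuned and cut off at round $K$ so that
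\begin{equation}\label{eq:rate}
\EX\|\nabla f(\hat\theta)\|^2\le C\Delta\Big[\frac{\Gamma(\ell)}K+\frac{\chi^2L}{K^2}\Big].
\end{equation}
\end{thm}
The proof is in the Appendix.

\textbf{\emph{Remark}}: Since $\Gamma(0)=0$, the rate~\eqref{eq:rate} is $O(1/K^2)$ for convex costs. The guarantee concerns the returned point, just as~\eqref{eq:source} is a guarantee for a randomly chosen iterate. The lower bounds $p_n$ need only hold in the rounds that the algorithm uses. For instance, if only the average $P$ in~\eqref{eq:source} is controlled, then at least half of the $K$ rounds have $p_n^k\ge1/(2NP)$ for all $n$, and the theorem applies to those rounds.

The next theorem shows that the dependence on the curvature and on the probabilities in~\eqref{eq:Gamma} is close to the best possible.

\begin{thm}[Lower bound for all randomized algorithms]\label{thm:lower}
Let $N\ge2$, $0\le\ell\le L$, $0<\eps^2\le L\Delta/4$ and $\lambda=\max\{\ell,\eps^2/\Delta\}$, and let Assumption~\ref{as:act} hold with $p_n^k=p_n$. For every $Q$, the following holds in all sufficiently large dimensions $d$. If an algorithm achieves $\EX\|\nabla f(\hat\theta)\|^2\le\eps^2$ on every problem satisfying Assumption~\ref{as:curv} and $\gap_f(\theta^0)\le\Delta$, then on one such problem its expected number of rounds is at least
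\begin{equation}\label{eq:lower}
c\Big[\frac{\Gamma(\lambda)\Delta}{\Lambda\,\eps^2}+\tau\Big],\qquad
\Lambda^2=1+\ln\min\big\{\lceil N\lambda/L\rceil,\,(p_N/p_1)^2\big\}.
\end{equation}
\end{thm}

The first terms of~\eqref{eq:upper} and~\eqref{eq:lower} dominate as $\eps\to0$. They agree up to a universal constant if $p_N=O(p_1)$ or $\lambda=O(L/N)$, and the latter case includes convex costs for small $\eps$. In general, $\Lambda\le\sqrt{1+\ln N}$.

Restarting gives a linear rate when the global cost satisfies the Polyak--{\L}ojasiewicz inequality, and in particular for the strongly convex costs considered in~\cite{rostami}.

\begin{lem}\label{lem:pl}
Let Assumptions~\ref{as:curv} and~\ref{as:act} hold, and let $\|\nabla f\|^2\ge2\mu\gap_f$ everywhere, with $0<\mu\le L$. Put $\lambda=\max\{\ell,\mu\}$. A run of Algorithm~\ref{alg:main} with $S=\lceil900\lambda/\mu\rceil$ halves the expected gap and takes at most $C[\Gamma(\lambda)/\mu+\tau\log_2(2L/\lambda)]$ rounds in expectation.
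\end{lem}
\begin{proof}
These are the parameters of Theorem~\ref{thm:upper} for $\eps^2=\mu\Delta$, and they do not depend on $\Delta$. Hence $\EX\gap_f(\hat\theta)\le\eps^2/(2\mu)=\Delta/2$ for every $\Delta>\gap_f(\theta^0)$.
\end{proof}
For strongly convex costs the first term is at most $\chi\sqrt{L/\mu}$, which is the dependence already obtained in~\cite{he}.

\section{Worked examples}\label{sec:ex}
We compare the bounds analytically. Our numerical constants are not tuned, and we report no simulations. A typical cost with $0<\ell\ll L$ is a square or logistic loss plus the regularizer $\nu\sum_i\theta_i^2/(1+\theta_i^2)$ with small $\nu$, for which $\ell=\nu/2$.

First let all probabilities equal $p$. The table gives the order of the coefficient of $\Delta/\eps^2$ in the number of rounds, omitting logarithms in the second row.
\begin{center}
\begin{tabular}{lcc}
\hline
Method & Coefficient & At $p=\ell/L=N^{-1/2}$\\
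\hline
DASHA-PP~\cite{dashapp} & $\chi L$ & $L$\\
Proximal point~\cite{carmonacc} with ADIANA~\cite{he} & $\ell/p+\chi\sqrt{\ell L}$ & $L$\\
Theorem~\ref{thm:upper} & $\chi\sqrt{\ell L}$ & $LN^{-1/4}$\\
Lower bound, Theorem~\ref{thm:lower} & $\chi\sqrt{\ell L}$ & $LN^{-1/4}$\\
\hline
\end{tabular}
\end{center}
In particular, about $\sqrt N$ active agents per round give the same leading term as full participation, for every $\ell$.

Next let $j$ agents have probability $p$, while the others are always active. Then $\Gamma(\ell)$ is of order
\[
\sqrt{\ell L}+\frac L{Np}\sqrt{\min\{j,\,N\ell/L\}} .
\]
For $\ell\le L/N$, one rarely active agent costs as much as any number of them. For larger $\ell$, their cost grows like $\sqrt j$ until $j=N\ell/L$ and is constant afterwards.

\section{Conclusions}\label{sec:concl}
We gave an FL algorithm for probabilistically activated agents whose rate passes from $O(1/K)$ to $O(1/K^2)$ as the costs approach convexity, together with a nearly matching lower bound. Two logarithmic gaps remain: the factor $\Lambda$ for widely spread probabilities, and the factor $\log_2(2L/\lambda)$ on the waiting time $\tau$. The lower bound concerns constant probabilities and high dimension. The algorithm needs the probabilities and the bounds $L$, $\ell$ and $\Delta$, and it would be useful to attain the same rate without them.

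\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We prove Theorem~\ref{thm:upper} and then Theorem~\ref{thm:lower}. Each proof is preceded by its auxiliary lemmas.

\subsection{The upper bound}
Assumptions~\ref{as:curv} and~\ref{as:act} are in force. Each wait in Algorithm~\ref{alg:main} ends at a stopping time, and we analyze the rounds after it conditionally on the history up to that time. In particular, the numbers $\pi_n^s$ are deterministic once line~\ref{ln:init} is complete.

\begin{alem}[Inner layer]\label{lem:inner}
Let $0<\mu\le L$, and suppose that each $F_n$ in~\eqref{eq:Fn} is $\mu$-strongly convex and $5L$-smooth. Then the output $z^+$ of Algorithm~\ref{alg:inner} satisfies $\EX\gap_F(z^+)\le\frac18\gap_F(z)$.
\end{alem}
\begin{proof}
Put $L'=5L$ and $r=N\mu/L$. By~\eqref{eq:Gamma} and~\eqref{eq:M},
\[
M\ge3\cdot10^4\max\Big\{\sqrt{L/\mu},\ \frac{\sqrt{\min\{r,1\}}}{rp_1}\Big\},\qquad\beta=\frac{28800}{rp_1M^2}.
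\]
Thus $\eta\le1/L'$ and $\alpha\le1/4$. Also $\beta M\le1$ if $r\ge1$, and $\beta/q\le1$ if $r<1$. Therefore
\begin{equation}\label{eq:beta}
\beta\min\{M,1/q\}\le1,\qquad\beta\le\tfrac14\le1-\alpha-\beta .
\end{equation}
Let $\EX_m$ denote expectation given the history before step $m$. Note that $\EX_mv_m=\nabla F(y_m)$, and define
\begin{gather*}
V_m=\EX_m\|v_m-\nabla F(y_m)\|^2,\qquad D_m=D_F(x_m,y_m)+D_F(w_m,y_m),\\
H_m=\frac1N\sum\nolimits_n\|\nabla F_n(w_m)-h_{n,m}\|^2 .
\end{gather*}
Independence of the activations and~\eqref{eq:f2} give
\[
V_m\le\frac1{N^2p_1}\sum\nolimits_n\|\nabla F_n(y_m)-h_{n,m}\|^2\le\frac2{Np_1}(2L'D_m+H_m).
\]
Passing through $y_m$, \eqref{eq:f2} also gives $\frac1N\sum_n\|\nabla F_n(x_m)-\nabla F_n(w_m)\|^2\le4L'D_m$. Each table entry is refreshed with probability at least $p_1$. Separating the two outcomes for $w_{m+1}$, we obtain
\[
\EX_mH_{m+1}\le(1-q)(1-p_1)H_m+q\big[2(1-p_1)H_m+8L'D_m\big]\le(1-\tfrac34p_1)H_m+2p_1L'D_m .
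\]
All sums below run over $0\le m<M$. Since $H_0=0$, we get $\sum\EX H_m\le\frac83L'\sum\EX D_m$, and so
\begin{equation}\label{eq:var}
\eta\sum\EX V_m\le\frac{10L'\eta}{Np_1}\sum\EX D_m=\beta\sum\EX D_m .
\end{equation}

Let $x^\star$ minimize $F$. From $\eta\le1/L'$ and $\mu\eta=\alpha^2$,
\begin{align*}
\EX_mF(x_{m+1})&\le F(y_m)-\eta\|\nabla F(y_m)\|^2+\tfrac\eta2\EX_m\|v_m\|^2,\\
\tfrac\mu2\EX_m\|u_{m+1}-x^\star\|^2&=\tfrac\mu2\|u_m-x^\star\|^2+\alpha\langle\nabla F(y_m),x^\star-u_m\rangle+\tfrac\eta2\EX_m\|v_m\|^2 .
\end{align*}
Add these and substitute $\alpha(x^\star-u_m)=\alpha(x^\star-y_m)+\beta(w_m-y_m)+(1-\alpha-\beta)(x_m-y_m)$. By convexity and~\eqref{eq:beta},
\begin{multline*}
\EX_m\big[F(x_{m+1})+\tfrac\mu2\|u_{m+1}-x^\star\|^2\big]-\tfrac\mu2\|u_m-x^\star\|^2\\
\le\alpha F(x^\star)+\beta F(w_m)+(1-\alpha-\beta)F(x_m)-\beta D_m+\eta V_m .
\end{multline*}
Write $X_m=\EX\gap_F(x_m)$ and $W_m=\EX\gap_F(w_m)$. Summing over $m$ and using~\eqref{eq:var} and~\eqref{eq:f3} yields
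\[
(\alpha+\beta)\sum X_m\le2X_0+\beta\sum W_m .
\]
Since $W_0=X_0$ and $W_{m+1}=(1-q)W_m+qX_m$, we have $\sum W_m\le\min\{M,1/q\}X_0+\sum X_m$. Hence $\alpha\sum X_m\le3X_0$ by~\eqref{eq:beta}. Convexity of $F$ and $\alpha M=24$ give the claim.
\end{proof}

For the outer layer, put
\[
e_n^s=g_n^s-\nabla f_n(z_s),\qquad e^s=\frac1N\sum\nolimits_ne_n^s,\qquad\xi_n^s=\nabla f_n(z_{s+1})-\nabla f_n(z_s).
\]
Sums over $s$ run over $0\le s<S$.

\begin{alem}[Error at the anchors]\label{lem:track}
With $M=M(\lambda)$,
\[
\sum_s\EX\|e^s\|^2\le\frac6{M^2N^2}\sum_s\sum_n\frac{\EX\|\xi_n^s\|^2}{p_n^2}.
\]
\end{alem}
\begin{proof}
Condition on the history before line~\ref{ln:window} of stage $s$, and abbreviate $\pi=\pi_n^s$. The error $e_n^{s+1}$ equals $(1/\pi-1)\xi_n^s$ with probability $\pi$ and $e_n^s-\xi_n^s$ otherwise, independently over $n$. Its conditional mean is $(1-\pi)e_n^s$. For $n\ne n'$ it follows that
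\[
\EX\langle e_n^{s+1},e_{n'}^{s+1}\rangle=(1-\pi_n^s)(1-\pi_{n'}^s)\EX\langle e_n^s,e_{n'}^s\rangle .
\]
Since $e_n^0=0$, all these terms vanish, and $\EX\|e^s\|^2=N^{-2}\sum_n\EX\|e_n^s\|^2$.

By $\|e-\xi\|^2\le(1+\pi/2)\|e\|^2+(1+2/\pi)\|\xi\|^2$, the conditional second moment of $e_n^{s+1}$ is
\[
(1-\pi)\|e_n^s-\xi_n^s\|^2+\frac{(1-\pi)^2}\pi\|\xi_n^s\|^2\le\Big(1-\frac\pi2\Big)\|e_n^s\|^2+\frac{3(1-\pi)}\pi\|\xi_n^s\|^2 .
\]
The right side decreases in $\pi$, so we may replace $\pi$ by its lower bound $\bar\pi=1-\exp(-Mp_n)$. Summing over $s$ gives
\[
\sum_s\EX\|e_n^s\|^2\le\frac{6(1-\bar\pi)}{\bar\pi^2}\sum_s\EX\|\xi_n^s\|^2 .
\]
Finally, $(1-\bar\pi)/\bar\pi^2=(2\sinh(Mp_n/2))^{-2}\le(Mp_n)^{-2}$.
\end{proof}

\begin{alem}[Outer layer]\label{lem:outer}
Let $\mathcal G(z)=f(z)-\min_x\{f(x)+\lambda\|x-z\|^2\}$. Then $\sum_s\EX\mathcal G(z_s)\le3\Delta$.
\end{alem}
\begin{proof}
The call in line~\ref{ln:solve} works on $F^s(x)=f(x)+\langle e^s,x-z_s\rangle+\lambda\|x-z_s\|^2$. Its components $F_n^s$ are $\lambda$-strongly convex and $3L$-smooth. Let $x^\star$ be its minimizer, $\delta_s=\gap_{F^s}(z_s)$, and $\Theta_s=\delta_s+\gap_{F^s}(z_{s+1})$. Lemma~\ref{lem:inner} gives $\EX\Theta_s\le\frac98\EX\delta_s$. Comparing both anchors with $x^\star$ by~\eqref{eq:f3} and~\eqref{eq:f2},
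\[
\|z_{s+1}-z_s\|^2\le\frac{4\Theta_s}\lambda,\qquad
\frac1N\sum\nolimits_n\|\nabla F_n^s(z_{s+1})-\nabla F_n^s(z_s)\|^2\le12L\Theta_s .
\]
Now $\xi_n^s=\nabla F_n^s(z_{s+1})-\nabla F_n^s(z_s)-2\lambda(z_{s+1}-z_s)$, and $f_n$ is $L$-smooth. Hence
\[
\max_n\|\xi_n^s\|^2\le\frac{4L^2\Theta_s}\lambda,\qquad
\frac1N\sum\nolimits_n\|\xi_n^s\|^2\le(24L+32\lambda)\Theta_s\le56L\Theta_s .
\]
If $\Theta_s>0$, the weights $b_n=\lambda\|\xi_n^s\|^2/(56L^2\Theta_s)$ are therefore feasible in~\eqref{eq:topr} with $r=N\lambda/L$. If $\Theta_s=0$, all $\xi_n^s$ vanish. In either case $N^{-2}\sum_n\|\xi_n^s\|^2/p_n^2\le56\,\Gamma(\lambda)^2\Theta_s/\lambda$. Lemma~\ref{lem:track} and~\eqref{eq:M} then give
\begin{equation}\label{eq:err}
\sum_s\EX\|e^s\|^2\le\frac{378\,\Gamma(\lambda)^2}{\lambda M(\lambda)^2}\sum_s\EX\delta_s\le\frac\lambda4\sum_s\EX\delta_s .
\end{equation}

We have $F^s(z_s)=f(z_s)$, and $F^s\ge f-\|e^s\|^2/(4\lambda)$ everywhere. Lemma~\ref{lem:inner} thus implies
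\[
\EX f(z_{s+1})\le\EX f(z_s)-\tfrac78\EX\delta_s+\EX\|e^s\|^2/(4\lambda).
\]
Summing and using~\eqref{eq:err} gives $(\frac78-\frac1{16})\sum_s\EX\delta_s\le\Delta$, so $\sum_s\EX\delta_s\le\frac43\Delta$.

It remains to remove $e^s$. For every $x$, Young's inequality and~\eqref{eq:f3} give
\begin{align*}
f(x)+\lambda\|x-z_s\|^2&=F^s(x)-\langle e^s,x-x^\star\rangle-\langle e^s,x^\star-z_s\rangle\\
&\ge F^s(x)-\tfrac\lambda2\|x-x^\star\|^2-\tfrac\lambda2\|x^\star-z_s\|^2-\|e^s\|^2/\lambda\\
&\ge F^s(x^\star)-\delta_s-\|e^s\|^2/\lambda .
\end{align*}
So $\mathcal G(z_s)\le2\delta_s+\|e^s\|^2/\lambda$, and~\eqref{eq:err} yields $\sum_s\EX\mathcal G(z_s)\le\frac94\cdot\frac43\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Accuracy.} For $0\le i\le J$, let $P_i=f+\sum_{l\le i}\lambda_l\|\cdot-\zeta_l\|^2$. The $i$th call of the final loop has $F=P_i$, because its anchor gradient is exact. The Hessian of the regularizer lies between $2\lambda_i$ and $4\lambda_i\le4L$, so Lemma~\ref{lem:inner} applies. Since $P_{i+1}\ge P_i$ with equality at $\zeta_{i+1}$, we have $\gap_{P_{i+1}}(\zeta_{i+1})\le\gap_{P_i}(\zeta_{i+1})$. Put $\bar\delta=3\Delta/S$. Lemmas~\ref{lem:inner} and~\ref{lem:outer} and~\eqref{eq:f3} give
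\[
\EX\gap_{P_i}(\zeta_i)\le8^{-i}\bar\delta,\qquad
\EX\|\zeta_{i+1}-\zeta_i\|^2\le\frac4{\lambda_i}\cdot\frac98\,8^{-i}\bar\delta=\frac{9\bar\delta}{2\lambda}16^{-i}.
\]
By Minkowski's inequality, $(\EX\|\zeta_J-\zeta_i\|^2)^{1/2}\le3\cdot4^{-i}\sqrt{\bar\delta/\lambda}$. By~\eqref{eq:f1} and $L\le2\lambda_J$, we have $\EX\|\nabla P_J(\zeta_J)\|^2\le10L\,8^{-J}\bar\delta\le20\lambda\bar\delta$. Since $\nabla f(\zeta_J)=\nabla P_J(\zeta_J)-2\sum_{i<J}\lambda_i(\zeta_J-\zeta_i)$, Minkowski's inequality now yields
\[
\EX\|\nabla f(\hat\theta)\|^2\le(\sqrt{20}+12)^2\lambda\bar\delta\le900\lambda\Delta/S\le\eps^2 .
\]

\emph{Rounds.} We have $\lambda\Delta/\eps^2\ge1$ and $1\le\Gamma(\lambda_i)/\lambda_i\le2^{-i/2}\Gamma(\lambda)/\lambda$. Apart from the waits, the algorithm therefore uses
\[
2SM(\lambda)+\sum\nolimits_{i<J}M(\lambda_i)\le C_1\Gamma(\lambda)\Delta/\eps^2
\]
rounds, for a universal $C_1\ge1$. There are $J+1$ waits, each stochastically dominated by $\mathcal T$. This proves~\eqref{eq:upper}.

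\emph{Fixed budget.} Take $\eps^2=\Delta\max\{2C_1\Gamma(\ell)/K,\ 4C_1^2\chi^2L/K^2\}$. If $\eps^2>L\Delta$, return $\theta^0$, which satisfies~\eqref{eq:rate} by~\eqref{eq:f1}. Otherwise run the algorithm, and return $\theta^0$ if it has not finished in $K$ rounds. The rounds outside the waits number at most $K/2$. This is immediate if $\lambda=\ell$, and follows from~\eqref{eq:chi} if $\lambda=\eps^2/\Delta$. Also $J\le2\log_2K$.

By Markov's inequality, a block of $\lceil2\tau\rceil$ rounds hears all agents with probability at least $1/2$. So, except with probability $(J+1)K^{-3}\le K^{-2}$, every wait lasts at most $\lceil2\tau\rceil\lceil3\log_2K\rceil$ rounds. For $K\ge C\tau\log_2^2(2\tau)$ the waits then total at most $K/2$. Hence $\EX\|\nabla f(\hat\theta)\|^2\le\eps^2+2L\Delta/K^2$, which is~\eqref{eq:rate}.
\end{proof}

\subsection{The lower bound}
From here on, $\theta^0=0$, the algorithm is one as in Theorem~\ref{thm:lower}, and $K$ is its random number of rounds. Symbols internal to the upper bound are reused. The decision to run a round precedes its activations, so
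\begin{equation}\label{eq:wald}
\EX\sum\nolimits_{k<K}\one_n^k=p_n\EX K .
\end{equation}

\begin{alem}[Waiting time]\label{lem:cover}
On some admissible problem, $\EX K\ge\tau/16\ge1/(16p_1)$.
\end{alem}
\begin{proof}
Let $f_n(\theta)=\frac L2\|\theta\|^2+b_n\theta_1$ with $b_n=\pm\sqrt{2L\Delta}+t(\psi_n-\bar\psi)$. The sign is common to all agents, the $\psi_n$ are independent standard Gaussians, and $\bar\psi$ is their average. The costs are convex and $\gap_f(0)=\Delta$. Any $N-1$ of the $b_n$ form a non-degenerate Gaussian vector, and the total variation distance between its laws under the two signs tends to $0$ as $t\to\infty$.

Given the activations, the event $\{K<\mathcal T\}$ and the output on that event depend on at most $N-1$ of the $b_n$. Moreover, $\|\nabla f(\hat\theta)\|^2\ge2L\Delta$ if $\hat\theta_1\ge0$ under the plus sign, or if $\hat\theta_1<0$ under the minus sign. For large $t$, therefore,
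\[
\PR_+(K<\mathcal T)\le\PR_+(\hat\theta_1\ge0)+\PR_-(\hat\theta_1<0)+\tfrac14\le\frac{\eps^2}{L\Delta}+\tfrac14\le\tfrac12 .
\]
Splitting time into independent blocks of $k$ rounds gives $\tau\le k/\PR(\mathcal T\le k)$, so $\PR(\mathcal T\le\tau/4)\le1/4$. Thus $\PR_+(K>\tau/4)\ge1/4$.
\end{proof}

The other hard problems are hidden by a random rotation, following~\cite{woodworth,carmonlb}. Let $U\in\real^{d\times d_0}$ have uniformly random orthonormal columns $u_i$, and write
\[
x=U^\top\theta,\qquad\varrho=\sqrt{1+\|\theta\|^2},\qquad\text{so that}\quad\|\nabla\varrho\|\le1,\quad\|\nabla^2\varrho\|\le1/\varrho .
\]
Consider costs of the form $f_n(\theta)=\varphi_n(x,\varrho)$, and fix $\gamma>0$. Call an index set $I$ \emph{closed for agent $n$} if, whenever $|x_i|<\gamma\varrho/2$ for all $i\notin I$, setting these coordinates to zero leaves $\varphi_n(x,\varrho)$ unchanged. The threshold grows with $\varrho$ so that unbounded queries are covered. Suppose a rule assigns to each set $I$ that occurs a superset $\cl_n(I)$ that is closed for $n$. Define
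\[
I_0=\emptyset,\qquad I_{k+1}=I_k\cup\bigcup\nolimits_{n:\,\one_n^k=1}\cl_n(I_k).
\]
These sets depend only on the activations.

\begin{alem}[Hiding]\label{lem:hide}
Suppose these costs are admissible for every $U$, and that $\|\nabla f(\theta)\|\le2\eps$ implies $|x_i|\ge\gamma\varrho/2$ for some $i$ in a fixed set $I^\star$. For every integer $\bar K$ and all large $d$, either $\EX K\ge\bar K/8$ or $\PR(I_K\cap I^\star\ne\emptyset)\ge1/2$, where the randomness includes $U$. The same holds if $x$ and $\varrho$ are evaluated at $\theta/a$ for a fixed $a>0$.
\end{alem}
\begin{proof}
By rescaling, take $a=1$. Fix the activations and the random seed of the algorithm. Simulate $\bar K$ rounds, answering the queries of agent $n$ in round $k$ with the cost obtained by zeroing the columns of $U$ outside $I=\cl_n(I_k)$. By induction, each such query depends only on the columns in $I$. Likewise, an output after $k$ rounds depends only on the columns in $I=I_k$.

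Given these columns, any other $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Chebyshev's inequality, the point in question has $|x_i|\ge\gamma\varrho/2$ with probability at most $4/(\gamma^2(d-d_0))$. There are at most $(\bar K+1)(NQ+1)$ points and $d_0$ indices. For large $d$, none of these events occurs with probability at least $7/8$. In that case the simulated and true costs agree in a neighborhood of every query, so the two runs coincide.

If $\EX K<\bar K/8$, then $\PR(K>\bar K)\le1/8$. Also $\PR(\|\nabla f(\hat\theta)\|>2\eps)\le1/4$. Outside the three exceptional events, $I_K$ must meet $I^\star$.
\end{proof}

The first hard problem is a chain shared by two groups of agents, as in~\cite{arjevani,woodworth}, with a non-convex term in the spirit of~\cite{carmonlb,zhougu}. Take integers $T\ge m\ge2$ and $\omega\in\{0,1\}$, with $T=m$ if $\omega=0$. Let $d_0=T$, $\rho=1-1/m$, $\gamma=\nu^2$ for a small $\nu>0$, and $\sigma(t)=\int_0^t\min\{1,8u_+\}\,du$. Define
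\begin{align*}
q_i&=\frac{(|x_i-\rho x_{i-1}|-\gamma\varrho)_+^2}{2(1-\rho^2)},\qquad2\le i\le T,\\
A(\theta)&=\frac{x_1^2}2-x_1+\sum_{i\ge3\text{ odd}}q_i+\frac\nu2\|\theta\|^2,\\
B(\theta)&=\sum_{i\text{ even}}q_i-\frac\omega m\sum_{i=2}^T\sigma(x_i-\gamma\varrho)+\frac\nu2\|\theta\|^2 .
\end{align*}

\begin{alem}[Chain]\label{lem:chain}
If $\nu$ is small enough in terms of $m$ and $T$, then:
(i) $A$ has curvature in $[0,3m]$ and $B$ has curvature in $[-8\omega/m,3m]$;
(ii) $\gap_{A+B}(0)\le4T/m$;
(iii) $\|\nabla(A+B)(\theta)\|\le1/(12\sqrt m)$ implies $x_T\ge\gamma\varrho$.
\end{alem}
\begin{proof}
The constants in $O(\cdot)$ depend only on $m$ and $T$. Note that $1/(1-\rho^2)\le m$ and $|x_i-\rho x_{i-1}|\le2\varrho$.

(i) The gradients are locally Lipschitz, so it suffices to bound the Hessians almost everywhere. The Hessian of $q_i$ is either $0$ or $(u_i-\rho u_{i-1})(u_i-\rho u_{i-1})^\top/(1-\rho^2)+O(\gamma)$. The vectors $u_i-\rho u_{i-1}$ of one parity are orthogonal with squared norm at most $2$, and the odd ones are orthogonal to $u_1$. The Hessian of $\sigma(x_i-\gamma\varrho)$ is $\sigma''u_iu_i^\top+O(\gamma)$ with $0\le\sigma''\le8$. The term $\frac\nu2\|\theta\|^2$ absorbs the $O(\nu^2)$ errors in the lower bounds, and $2m+O(\nu)\le3m$.

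(ii) Let $\Sigma_{il}=\rho^{|i-l|}$, the covariance matrix of a stationary first-order autoregression. It satisfies
\[
x^\top\Sigma^{-1}x=x_1^2+\sum\nolimits_{i\ge2}\frac{(x_i-\rho x_{i-1})^2}{1-\rho^2}.
\]
Its entries lie in $[0,1]$ and its row sums are at most $2m$. With $\bar b=(1,1/m,\dots,1/m)$,
\[
A+B\ge\tfrac12x^\top\Sigma^{-1}x-\sum\nolimits_i\bar b_i|x_i|+\nu\|\theta\|^2-O(\gamma\varrho^2)\ge-\tfrac12\bar b^\top\Sigma\bar b-1 .
\]
The entries of $\Sigma\bar b$ are at most $3$, those of $\bar b$ sum to at most $2T/m$, and $(A+B)(0)=0$. This gives (ii).

(iii) Let $b_1=1$ and $b_i=\omega\sigma'(x_i)/m\ge0$ for $i\ge2$. Then
\[
\nabla(A+B)=U(\Sigma^{-1}x-b)+2\nu\theta+O(\gamma\varrho).
\]
Suppose this vector has norm at most $1/(12\sqrt m)$. Its inner product with $\theta$ shows that $2\nu\|\theta\|=O(1+\gamma\varrho)$. Hence $\varrho=O(1/\nu)$ and $\gamma\varrho=O(\nu)$. Multiplying by $U^\top$ shows that $(\Sigma^{-1}+2\nu I)x=O(1)$, so $x=O(1)$ and
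\[
x=\Sigma b+\Sigma U^\top\nabla(A+B)+O(\nu).
\]
The rows of $\Sigma$ have norm at most $\sqrt{2m}$, and $\sqrt2/12<1/8$. For small $\nu$, therefore, $x_i\ge(\Sigma b)_i-1/8$ for all $i$.

If $\omega=0$, then $(\Sigma b)_T=\rho^{m-1}\ge1/e$, so $x_T\ge1/8$. If $\omega=1$, we show by induction that $x_i\ge1/8$ for all $i\ge2$. Given this for $2\le l<i$, we have $b_l=1-\rho$ for those $l$, and so
\[
(\Sigma b)_i\ge\rho^{i-1}+(1-\rho)\sum\nolimits_{l=2}^{i-1}\rho^{i-l}=\rho\ge\tfrac12 .
\]
In both cases $x_T\ge1/8\ge\gamma\varrho$.
\end{proof}

The second hard problem forces $j\ge2$ agents to cooperate at every stage. Spreading a stage over many components is also the principle of~\cite{peng}, which uses weakly biased sign tables. Here each agent owns one coordinate per layer, and a majority gate opens the next layer. Index the $d_0=Tj$ coordinates by $(t,n)$, with layer $1\le t\le T$ and owner $1\le n\le j$. Fix a smooth non-decreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Put $y_{t,n}=x_{t,n}-\gamma\varrho$, $G_0=1$, and
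\begin{gather*}
G_t=\Psi\Big(\frac1j\sum_{n=1}^j\Psi(3\sqrt j\,y_{t,n})\Big),\qquad
E_n(\theta)=-\sum_{t=1}^TG_{t-1}\arctan y_{t,n},\\
\Phi(\theta)=\sum_{n=1}^jE_n(\theta)+\frac{\sqrt j}2\|\theta\|^2 .
\end{gather*}

\begin{alem}[Layers]\label{lem:layer}
There are universal constants $0<c_0\le1\le C_2$ such that, if $\gamma$ is small enough in terms of $j$ and $T$, then:
(i) each $E_n$ is $C_2$-smooth;
(ii) $\gap_\Phi(0)\le\sqrt j\,T$;
(iii) $\|\nabla\Phi(\theta)\|\le c_0\sqrt j$ implies $x_{T,n}\ge\gamma\varrho$ for some $n$.
\end{alem}
\begin{proof}
The constants in $O(\cdot)$ depend only on $j$ and $T$. With $C_3=3\|\Psi'\|_\infty^2$, we have $0\le\partial G_t/\partial y_{t,n}\le C_3/\sqrt j$, and this derivative vanishes if $y_{t,n}\le0$.

(i) As a function of $y$, the average inside $G_t$ has gradient entries at most $C/\sqrt j$ and a diagonal Hessian with entries at most $C$ in absolute value. So each term of $E_n$ has gradient and Hessian of norm at most $C$. Terms of equal parity involve disjoint layers, so $\|\nabla_y^2E_n\|\le C$. Composing with $\theta\mapsto y$ adds $O(\gamma)$.

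(ii) We have $|\sum_nE_n|\le\sum_{t,n}|y_{t,n}|\le\sqrt{jT}\|\theta\|+O(\gamma)(1+\|\theta\|)$. Minimizing over $\|\theta\|$ gives $\gap_\Phi(0)\le\sqrt j\,T/2+O(\gamma)$.

(iii) Take $c_0=\min\{1/8,1/(16C_3)\}$. Since $\nabla E_n=O(1)$, the hypothesis gives $\theta=O(1)$, and so $y=x+O(\gamma)$. Define the vector $g$ by
\[
g_{t,n}=\sqrt j\,y_{t,n}-\frac{G_{t-1}}{1+y_{t,n}^2}-\frac{\partial G_t}{\partial y_{t,n}}\sum_{n'=1}^j\arctan y_{t+1,n'},
\]
where the last term is absent for $t=T$. Then $g=U^\top\nabla\Phi+O(\gamma)$, so $\|g\|\le2c_0\sqrt j$.

If $y_{t,n}\le0$, then $g_{t,n}\le\sqrt j\,y_{t,n}$. By Cauchy--Schwarz, every layer thus has $\sum_n(-y_{t,n})_+\le\|g\|$. Consequently the last term of $g_{t,n}$, including its sign, is at most $2c_0C_3\le1/8$.

Suppose $G_{t-1}=1$, and consider an $n$ with $\sqrt j\,y_{t,n}\le1/4$. If $y_{t,n}\ge0$, the first two terms of $g_{t,n}$ total at most $\frac14-\frac{16}{17}<-\frac58$. If $y_{t,n}<0$, they total at most $-|y_{t,n}|-1/(1+y_{t,n}^2)\le-1$. Hence $g_{t,n}\le-1/2$, which can hold for at most $16c_0^2j\le j/4$ values of $n$. All other $n$ have $\Psi(3\sqrt j\,y_{t,n})=1$, so $G_t=1$. By induction $G_T=1$, and some $y_{T,n}$ is positive.
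\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K^\star$ be the supremum of $\EX K$ over admissible problems. Lemma~\ref{lem:cover} gives $K^\star\ge\tau/16$. In each use of Lemma~\ref{lem:hide}, we take $\bar K/8$ larger than the bound being proved, so we may assume its second alternative.

\emph{Step 1: the chain.} Let $N_A\in\{1,\lfloor N/2\rfloor\}$, and put
\[
L_A=\frac{LN_A}N,\qquad\lambda_A=\min\{\lambda,L_A\},\qquad m_0=\big\lceil3\sqrt{L_A/\lambda_A}\,\big\rceil,\qquad Z=\frac{L_A\Delta}{6912\,\eps^2}.
\]
If $Z\ge m_0^2$, take $\omega=1$, $m=m_0$ and $T=\lfloor Z/m_0\rfloor$. In this case $\lambda_A\Delta/\eps^2>1$, so $\lambda=\ell$. If $4\le Z<m_0^2$, take $\omega=0$ and $T=m=\lfloor\sqrt Z\rfloor$. In both cases
\[
T\ge m\ge2,\qquad mT\le Z,\qquad T\ge\frac Z{2m_0}\ge c\sqrt{\lambda_AL_A}\,\frac\Delta{\eps^2}.
\]
With $\kappa=L_A/(3m)$ and $a=24\eps\sqrt m/\kappa$, define
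\[
f_n(\theta)=\frac N{N_A}\kappa a^2A(\theta/a)\quad(n\le N_A),\qquad
f_n(\theta)=\frac N{N-N_A}\kappa a^2B(\theta/a)\quad(n>N_A).
\]
By Lemma~\ref{lem:chain}, the curvature of each $f_n$ is at most $L$ and at least $-16\omega L_A/(3m^2)\ge-\ell$. The initial gap is at most $4\kappa a^2T/m=mT\Delta/Z\le\Delta$. Finally, $\|\nabla f\|\le2\eps$ means $\|\nabla(A+B)\|\le1/(12\sqrt m)$. So Lemma~\ref{lem:hide} applies with $I^\star=\{T\}$.

The set $\{1,\dots,i\}$ is closed for the holders of $A$ if $i$ is odd, for the holders of $B$ if $i\ge0$ is even, and for all agents if $i=T$. Let $\cl_n(I)$ be the smallest such set containing $I$. Then $I_k$ gains at most one index per round, and it gains an odd index only when a holder of $A$ is active. So $T\in I_K$ requires $K\ge T$ and at least $T/2$ activations of holders of $A$. Taking $N_A=\lfloor N/2\rfloor$, and then $N_A=1$ together with~\eqref{eq:wald}, we obtain
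\begin{equation}\label{eq:lb1}
K^\star\ge c\sqrt{\lambda L}\,\frac\Delta{\eps^2},\qquad
K^\star\ge c\,\frac{L\sqrt{\min\{r,1\}}}{Np_1}\frac\Delta{\eps^2},\qquad r=\frac{N\lambda}L .
\end{equation}
If $Z<4$, then $\sqrt{\lambda_AL_A}\,\Delta/\eps^2\le C$, and the corresponding bound in~\eqref{eq:lb1} follows from Lemma~\ref{lem:cover}. For $r\le1$, the two bounds add up to $c\,\Gamma(\lambda)\Delta/\eps^2$, which proves the theorem in that case.

\emph{Step 2: the layers.} Let $r>1$ and $2\le j\le\lceil r\rceil$, so that $j\le\min\{2r,N\}$. We show that
\begin{equation}\label{eq:lb2}
K^\star\ge c\,\frac{L\sqrt j}{Np_j}\frac\Delta{\eps^2}.
\end{equation}
Put $\kappa=L/(2C_2)$, $a=2\eps N/(c_0\kappa\sqrt j)$ and $T=\lfloor c_0^2\kappa\sqrt j\,\Delta/(4N\eps^2)\rfloor$. If $T<2$, then~\eqref{eq:lb2} follows from Lemma~\ref{lem:cover}. Otherwise $\eps^2/\Delta<Lj/(2N)\le\lambda$, so $\lambda=\ell$. We make the functions $E_n$ convex by adding a quadratic, and spread the compensation over all $N$ agents:
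\[
f_n(\theta)=-\frac{\kappa(jC_2-\sqrt j)}{2N}\|\theta\|^2+
\begin{cases}\kappa a^2E_n(\theta/a)+\frac{\kappa C_2}2\|\theta\|^2,&n\le j,\\0,&n>j.\end{cases}
\]
By Lemma~\ref{lem:layer}, each $f_n$ has curvature in $[-Lj/(2N),L]\subseteq[-\ell,L]$. Moreover, $f(\theta)=\kappa a^2\Phi(\theta/a)/N$. Hence the initial gap is at most $\kappa a^2\sqrt j\,T/N\le\Delta$, and $\|\nabla f\|\le2\eps$ means $\|\nabla\Phi\|\le c_0\sqrt j$. So Lemma~\ref{lem:hide} applies with $I^\star$ equal to layer $T$.

For $n>j$, let $\cl_n(I)=I$. For $n\le j$, go through $t=1,\dots,T$ in order, and add $(t,n)$ if $t=1$ or if the current set has more than $j/2$ indices in layer $t-1$. The result is closed for $n$. Indeed, the outside coordinates have $y<0$ both before and after zeroing, so the gates are unchanged, and $G_{t-1}=0$ whenever $(t,n)$ is outside the set.

Suppose $I_K$ meets layer $T$, and let $k_t$ be the round in which layer $t$ receives its first index. In round $k_{t+1}$, the closure of some active agent contains more than $j/2\ge1$ indices of layer $t$, of which at most one is new. Hence $k_t<k_{t+1}$, and more than $j/2$ of the agents $1,\dots,j$ are active during the rounds $k_t,\dots,k_{t+1}$. Each round lies in at most two such intervals, so these agents are activated at least $(T-1)j/4$ times in total. By~\eqref{eq:wald}, $jp_j\EX K\ge(T-1)j/8$. This proves~\eqref{eq:lb2}.

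\emph{Step 3: combining the bounds.} For $r>1$, the bound~\eqref{eq:lb2} also holds for $j=1$ by~\eqref{eq:lb1}. Let $\bar r=\lceil r\rceil$ and $W=\max_{j\le\bar r}j/p_j^2$, so that $K^\star\ge c(L/N)\sqrt W\,\Delta/\eps^2$. Since $p_j^{-2}\le W/j$, we have $\sum_{j\le\bar r}p_j^{-2}\le W(1+\ln\bar r)$. Also, at most $W/t$ of these numbers exceed $t$, so
\[
\sum_{j\le\bar r}p_j^{-2}\le\frac{\bar r}{p_{\bar r}^2}+\int_{p_{\bar r}^{-2}}^{p_1^{-2}}\frac Wt\,dt\le W\Big(1+\ln\frac{p_N^2}{p_1^2}\Big).
\]
Thus $\|1/p\|_{(r)}\le\Lambda\sqrt W$. Averaging the resulting bound with the first bound in~\eqref{eq:lb1} and with $K^\star\ge\tau/16$ gives~\eqref{eq:lower}.
\end{proof}

\end{document}
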